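# The Number of Cuts Needed for Monotone Linear Relaxation of Generalized Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study linear relaxations of a sum of $p$ linear ratios in $n$ variables, with denominators positive on an initial box. A relaxation is called monotone if it is a function of the current box and never weakens when that box shrinks. Its loss is its second-order error constant at a given interior point, divided by that of the best affine underestimator. For $p\ge n/2$, we prove that the best monotone maximum of $M$ affine functions has worst-case loss $\sqrt K$ up to powers of $\log(2K)$, where $K=1+n/\log(2nM)$. Bounded loss therefore needs exponentially many cuts, although one cut suffices without monotonicity. With $n$ new variables, $6n^{3/2}$ constraints give loss at most $9/2$. For one cut, the optimal error constant is found exactly.**

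***Index Terms*—Linear relaxation; Inclusion monotonicity; Generalized linear fractional programming; Extended formulation; Branch and bound.**

## I. Introduction

We study linear relaxations of the generalized linear fractional program

$$\text{GLFP}\quad\begin{cases}\min & \Phi(x)=\sum\limits_{i=1}^p\delta_i\dfrac{n_i(x)}{d_i(x)}\\ \text{s.t.} & Ax\le b,\quad x\in H^0,\end{cases}$$

where $n,p\ge2$, the $\delta_i$ are real, $n_i$ and $d_i$ are affine, and $H^0\subset\mathbb R^n$ is a box on which every $d_i$ is positive.

Zhang, Li and Liu [1] solve GLFP by replacing $\Phi$ on each box with one affine underestimator, so that their linear programs need no new variables and no new constraints. Boxes are then reduced by bisection and by two pruning techniques. However, the lower bound can decrease when a box is reduced (Example 1). Since pruning can move a face of a box to any position, it is natural to want a relaxation that is monotone under all inclusions of boxes. How much accuracy does this cost, and how many new constraints or variables restore it?

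Several parts of this question have been studied separately. Monotonicity is known for mean value forms [2], generalized McCormick relaxations [3] and corner Taylor forms [4]. Linear relaxations without new variables were obtained from affine arithmetic in [5] and from subtangents in [6]. Second-order convergence was analysed in [6,7], and its constant governs the cluster estimates of [8].

The closest quantitative result known to us is that the McCormick relaxation of a bilinear function can be worse than its convex hull by a factor of order $\sqrt n$ [9]. That result concerns one particular relaxation. New variables are also known to give exponential savings in approximating a Euclidean ball [10]. The exponential cost found here has a different cause, because it occurs at an accuracy that a single cut already attains.

The results of this paper are as follows. (1) For one cut, we compute the optimal error constant of a monotone relaxation for every instance. The worst-case loss has order $\sqrt{\min\{n,p\}}$. (2) With $M$ cuts, the loss at any prescribed interior point can be made $O(\sqrt{K\log(2K)})$. (3) With $n$ new variables and $6n^{3/2}$ constraints, it can be made at most $9/2$. (4) Our main result is that for $p\ge n/2$ there is an instance on which every monotone relaxation with $M$ cuts loses $\Omega(\sqrt K/\log^{3/2}(2K))$ at some point. No invariance, computability or continuous dependence on the box is assumed.

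A factor $\log^2(2K)$ remains between (2) and (4). The results concern relaxation errors, not iteration counts, and they do not cover methods that inherit cuts from earlier nodes.

Section II treats one cut, and Section III gives the two constructions. The main lower bound is proved in Section IV. Section V contains examples.

## II. Monotone relaxation with one cut

Write a box as $H=[c-r,c+r]$ with $r>0$, and put $\rho=\|r\|_\infty$. A *rule* assigns to every box $H\subseteq H^0$ a convex function $g_H\le\Phi$ on $H$. It is *monotone* if

$$H'\subseteq H\quad\Longrightarrow\quad g_{H'}\ge g_H\ \text{ on }H'.$$

It is an *$M$-cut rule* if every $g_H$ is a maximum of $M$ affine functions. Minimizing such a function takes one new variable and $M$ new constraints, and takes neither when $M=1$.

Fix $a\in\operatorname{int}H^0$. The *error constant* of a rule at $a$ is

$$\limsup_{c\to a,\ \rho\to0}\ \rho^{-2}\max_{H}(\Phi-g_H).$$

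Let $\Gamma_M$ be its infimum over all monotone $M$-cut rules. Introduce the notation

$$Q=\tfrac12\nabla^2\Phi(a),\qquad q(y)=y^TQy,\qquad |Q|_1=\sum_{j,k}|Q_{jk}|,$$

$$q^+=\max_{[-1,1]^n}q,\qquad \omega=q^+-\min_{[-1,1]^n}q,\qquad \mu=\min\{n,2p\}.$$

The matrix $(|Q_{jk}|)$ is denoted by $|Q|$. Logarithms are natural, and $C_1,C_2,\dots$ are positive absolute constants.

**Lemma 1.** Suppose an $M$-cut rule has error constant less than $\Gamma$ at $a$. Then for every $R>0$ there is an $M$-cut rule $\tilde g$ for $q$, defined on the boxes in $[-R-1,R+1]^n$ with $\rho\le1$, such that $0\le q-\tilde g_H\le\Gamma$ on $H$. It is monotone if the original rule is.

**Proof.** Choose $\eta>0$ so that the error constant is less than $\Gamma-2\eta$. As $t\to0$, the functions $t^{-2}[\Phi(a+tx)-\Phi(a)-t\nabla\Phi(a)\cdot x]$ converge to $q$ uniformly on bounded sets. For small $t>0$ we may therefore take

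$$\tilde g_H(x)=t^{-2}[g_{a+tH}(a+tx)-\Phi(a)-t\nabla\Phi(a)\cdot x]-\eta.\qquad\square$$

Put $B_{jk}(H)=\frac12\max_H|\partial_j\partial_k\Phi|$, and consider the familiar Taylor bound

$$g_H(x)=\Phi(c)+\nabla\Phi(c)\cdot(x-c)-r^TB(H)r. \tag{1}$$

By Taylor's theorem, this is a rule with error constant at most $|Q|_1+q^+$.

To see that it is monotone, let $x\in H'\subseteq H$ and move $(c,r)$ linearly from $H$ to $H'$. Along this path,

$$|x_k-c_k|\le r_k,\qquad |\dot c_k|\le-\dot r_k. \tag{2}$$

With $B(H)$ held fixed, the derivative of the right side of (1) is $\dot c^T\nabla^2\Phi(c)(x-c)-2\dot r^TB(H)r\ge0$. Also $B(H')\le B(H)$ entrywise, which gives monotonicity. This argument applies to any $C^2$ function.

We now show that (1) is optimal. The proof averages over translations, a device also used for memoryless chasing of nested convex bodies [11].

**Theorem 1.** The least error constant of a one-cut rule is $\omega$. The least error constant of a monotone one-cut rule is

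$$\Gamma_1=|Q|_1+q^+.$$

**Proof.** The tangent plane at $c$, lowered just enough to be valid on $H$, has error at most $(\omega+o(1))\rho^2$. Conversely, let $g$ be affine with $0\le q-g\le\Gamma$ on $[-1,1]^n$. Averaging over $y$ and $-y$ gives $0\le q(y)-g(0)\le\Gamma$, so $\Gamma\ge\omega$. By Lemma 1, the first assertion follows.

For the second, let $\Gamma>\Gamma_1$ and take the monotone rule $\tilde g$ of Lemma 1. The functions

$$\psi_{c,r}(y)=q(c+y)-\tilde g_{[c-r,c+r]}(c+y)-q(y)$$

are affine in $y$, and have modulus at most $\Gamma+|Q|_1$ on $[-r,r]$. Let $1/\tau$ be a positive integer. Let $\phi(r)\ge0$ be the average of $\psi_{c,r}(0)$ over $c\in\tau\mathbb Z^n\cap[-R,R]^n$.

For $r'=r-\tau e_k>0$, $z=\pm\tau e_k$ and $y\in[-r',r']$, monotonicity gives

$$q(y)+\psi_{c+z,r'}(y)\le q(y+z)+\psi_{c,r}(y+z).$$

Average over $c$. Replacing $c+z$ by $c$ changes the average by $o(1)$ as $R\to\infty$. Averaging the resulting inequalities for $(y,z)$ and $(-y,-z)$ cancels the linear parts of the $\psi$'s, and we obtain

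$$\phi(r)-\phi(r')\ge-2\tau(Qy)_k-\tau^2Q_{kk}-o(1).$$

With $y_j=-r'_j\operatorname{sgn}Q_{kj}$, this yields

$$\phi(r)-\phi(r')\ge r^T|Q|r-r'^T|Q|r'-2\tau^2|Q_{kk}|-o(1).$$

Summing along a path from $r=\mathbf 1$ to $r=\tau\mathbf 1$ gives $\phi(\mathbf 1)\ge(1-\tau^2-2\tau)|Q|_1-o(1)$. On the other hand, averaging the errors at $c\pm y$ shows that $\Gamma\ge q(y)+\phi(\mathbf 1)$ for all $y\in[-1,1]^n$. Let $R\to\infty$ and then $\tau\to0$. $\square$

If $Q=0$, rule (1) has error constant zero, so assume $Q\ne0$ from now on. Since $x^TQy=q(\frac{x+y}2)-q(\frac{x-y}2)$, we have $|x^TQy|\le\omega$ for $x,y\in[-1,1]^n$. For any matrix with this property, Grothendieck's theorem [12] provides probability vectors $\alpha,\beta$ such that

$$|x^TQy|\le2\omega\Big(\sum_k\alpha_kx_k^2\Big)^{1/2}\Big(\sum_k\beta_ky_k^2\Big)^{1/2}\qquad(x,y\in\mathbb R^n).$$

Put $\lambda_k=\omega(\alpha_k+\beta_k+1/n)$ and $\Lambda=\operatorname{diag}(\lambda_k)$. Then

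$$-\Lambda\preceq Q\preceq\Lambda,\qquad \lambda_k>0,\qquad \operatorname{tr}\Lambda=3\omega. \tag{3}$$

For lower bounds we use the following instances. Let $N\le\mu/2$, and let $U$ be an $N\times N$ matrix with entries $\pm N^{-1/2}$ and rows $u_1,\dots,u_N$. Denote the first $N$ variables by $w$ and the next $N$ by $y$. On $H^0=[-\frac1{4N},\frac1{4N}]^n$, define

$$\Phi_U=\sum_{t=1}^N\frac{1-w_t+u_t\cdot y}{1-w_t}, \tag{4}$$

adding constant ratios to reach $p$ terms. All numerators and denominators are positive. At $a=0$ we have $q=w^TUy$ and $|Q|_1=N^{3/2}$.

**Theorem 2.** Every instance satisfies $\Gamma_1\le(1+3\sqrt\mu)\,\omega$. For all $n,p\ge2$, some instance and point satisfy $\Gamma_1\ge\frac16\sqrt\mu\,\omega>0$.

**Proof.** The Hessian of one ratio has rank at most two. Hence $S=\Lambda^{-1/2}Q\Lambda^{-1/2}$ has rank at most $\mu$, and its operator norm is at most one by (3). By the Cauchy–Schwarz inequality,

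$$|Q|_1=\sum_{j,k}\sqrt{\lambda_j\lambda_k}\,|S_{jk}|\le(\operatorname{tr}\Lambda)\|S\|_F\le3\omega\sqrt\mu.$$

Since $q^+\le\omega$, Theorem 1 gives the first assertion.

For the second, take the largest $N=4^j\le\mu/2$. Let $U$ be the $j$th Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^T-I$. Then $U$ is orthogonal and $U\mathbf 1=\mathbf 1$, so (4) has $q^+=N$ and $\omega=2N$. Thus $\Gamma_1/\omega=(1+\sqrt N)/2$, where $N>\mu/8$. $\square$

## III. Adding constraints or variables

This section gives two techniques for reducing the loss. Both rules are monotone on all of $H^0$ and are tuned to the prescribed point $a$.

We begin with a diagonal shift, as in the $\alpha$BB method [13]. Put $P=Q+\Lambda$ and $f(x)=x^TPx$, so that $0\preceq P\preceq2\Lambda$. Half the Hessian of $\Phi-f$ at $a$ is $-\Lambda$. Rule (1) for $\Phi-f$ therefore has error constant at most $3\omega$. Adding this affine function creates no variables or cuts, so it remains to relax $f$. Let

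$$K(n,M)=1+\frac{n}{\log(2nM)}.$$

**Theorem 3.** If $s\in\{1,\dots,n\}$ and $M\ge(4en/s)^s$, then $\Gamma_M\le25\sqrt{n/s}\;\omega$. Consequently, for every $M\ge1$,

$$\Gamma_M\le C_1\sqrt{K\log(2K)}\;\omega,\qquad K=K(n,M).$$

**Proof.** We use a lattice version of $\ell_1$-penalized least squares [14]. Set $\eta=6\omega/s$, $h_k=\sqrt{\eta/\lambda_k}$ and $\theta_k=\sqrt{\eta\lambda_k}$. For $\nu\in\mathbb Z^n$, write $h\nu=(h_k\nu_k)_k$ and define

$$F_\nu(y,\rho)=f(y-\rho h\nu)+\eta\rho^2\|\nu\|_1,\qquad F=\min_{\nu\in\mathbb Z^n}F_\nu .$$

If $\|y\|_\infty\le\rho$, then $0\le F\le F_0\le6\omega\rho^2$. Hence every minimizer has $\|\nu\|_1\le s$. The number of such vectors is at most $2^s\binom{n+s}{s}\le(4en/s)^s$.

Relax $f$ on $H$ by $f-E_H$, where

$$E_H(x)=F(x-c,\rho)+3\rho\,\theta\cdot r+3\omega\rho^2\ge0.$$

Each $f(x)-F_\nu(x-c,\rho)$ is affine in $x$, so this is an $M$-cut rule.

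To prove monotonicity, let $\nu$ be a minimizer and put $z=y-\rho h\nu$. Comparing $\nu$ with $\nu\pm e_k$ gives

$$|\partial_{y_k}F_\nu|=2|(Pz)_k|\le\rho\,(h_kP_{kk}+\eta/h_k)\le3\rho\theta_k.$$

Since $\theta_kh_k=\eta$, it follows that

$$\partial_\rho F_\nu=-2Pz\cdot h\nu+2\eta\rho\|\nu\|_1\ge-\eta\rho\|\nu\|_1\ge-6\omega\rho.$$

Along the path (2), $E_H(x)$ is continuous and piecewise smooth, and $\dot\rho\le0$. The last two estimates give $\dot F\le-3\rho\,\theta\cdot\dot r-6\omega\rho\dot\rho$. Therefore $\dot E_H\le3\dot\rho\,\theta\cdot r\le0$, as required.

By the Cauchy–Schwarz inequality, $\sum_k\theta_k\le\omega\sqrt{18n/s}$. The error constant for $\Phi$ is thus at most $(12+3\sqrt{18n/s})\,\omega\le25\sqrt{n/s}\,\omega$.

For the last assertion, suppose first that $M<4en$. Then $n=O(K\log(2K))$, and Theorem 2 suffices. Otherwise, take the largest admissible $s$. If $s=n$, the bound is $25\omega$. If $s<n$, then

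$$\log(2nM)\le2\log M\le4s\log(4en/s).$$

Hence $n/s\le4K\log(4en/s)$, which implies $n/s=O(K\log(2K))$. $\square$

**Theorem 4.** There is a monotone rule with error constant at most $\frac92\omega$ at $a$ whose linear programs have at most $n$ new variables and $6n^{3/2}$ new constraints.

**Proof.** Write $f(x)=\sum_j(v_j\cdot x)^2$ with at most $n$ nonzero vectors $v_j$. On $H$, the function $v_j\cdot x$ ranges over an interval of radius $R_j=\sum_k|v_{jk}|r_k$. Let $h_j$ be the largest number $2^i$, $i\in\mathbb Z$, not exceeding $R_j/\sqrt n$. Relax the $j$th square by

$$\max_{t\in h_j\mathbb Z}(2t\,v_j\cdot x-t^2)=(v_j\cdot x)^2-\operatorname{dist}(v_j\cdot x,h_j\mathbb Z)^2.$$

On $H$, this needs one new variable and at most $2R_j/h_j+2\le6\sqrt n$ constraints. Shrinking $H$ can only refine the grids, so the rule is monotone. Its error for $f$ is at most

$$\sum_j\frac{R_j^2}{4n}\le\frac{\rho^2}4\operatorname{tr}P\le\frac32\omega\rho^2.$$

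Adding the rule for $\Phi-f$ completes the proof. $\square$

## IV. The lower bound and its proof

The averaging in Theorem 1 does not preserve the number of cuts when $M>1$. Instead, we follow one randomly chosen cut through a sequence of bisections. Correcting its slope after every bisection is expensive. Postponing the corrections requires information about earlier bisections, and a choice among $M$ cuts carries little of it.

### A. Test problem

Let $N$ be the largest power of two not exceeding $\mu/2$. A *dyadic interval* of length $m$ is a set $\{jm+1,\dots,(j+1)m\}\subseteq\{1,\dots,N\}$, where $m$ is a power of two. Put $\ell(m)=\log(eN/m)$, and let $U_I$ consist of the rows of $U$ indexed by $I$. The next lemma uses standard random matrix arguments [15].

**Lemma 2.** There is a matrix $U$ with entries $\pm N^{-1/2}$ such that, for every dyadic interval $I$ of length $m$ and every $v\in\mathbb R^N$,

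$$\|U_Iv\|_2\le\frac{12}{\sqrt N}\Big(\sqrt m\,\|v\|_2+\sqrt{\ell(m)}\,\|v\|_1\Big). \tag{5}$$

**Proof.** Let $W$ have independent uniform signs. For each $m$, put $\ell=\ell(m)$ and $s=\lceil m/\ell\rceil\le m$. We claim that, with positive probability, every submatrix with a dyadic row set of length $m$ and with $s$ columns has norm at most $12\sqrt m$, for all $m$.

This is automatic if $s=1$. Otherwise $m>\ell$ and $s\le2m/\ell$. There are then $N/m\le e^m$ row sets, and the number of column sets is at most

$$(eN/s)^s\le\exp\big(2m(\ell+\log\ell)/\ell\big)\le e^{4m}.$$

The norm of a submatrix is at most twice the maximum of its bilinear form over $\frac14$-nets of the two unit spheres. These nets can be chosen with at most $9^m$ and $9^s$ points. By Hoeffding's inequality, a given submatrix fails with probability at most $9^{2m}e^{-18m}$. The total failure probability is at most $\sum_{m\ge1}e^{-8m}<1$, which proves the claim.

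Order the coordinates of $v$ by decreasing modulus and split them into groups of $s$. Each group after the first has Euclidean norm at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding group. Hence $\|W_Iv\|_2\le12\sqrt m\,(\|v\|_2+\|v\|_1/\sqrt s)$. Take $U=W/\sqrt N$. $\square$

Use this matrix in (4), with $a=0$. Taking $m=N$ in (5) gives $\|U\|\le24$, so $\omega\le48N$.

Fix $\Gamma>\Gamma_M$ and a large integer $R$, and take the monotone rule $\tilde g$ of Lemma 1. We give the unused $n-2N$ variables the range $[-1,1]$ and evaluate them at zero, so they may be ignored. On the unit cube, convexity gives $\tilde g(0)\le\frac12(\tilde g(z)+\tilde g(-z))\le q(z)$ for all $z$. Since $q$ is odd in $w$,

$$\Gamma\ge-\min q=\omega/2\ge\|u_1\|_1=\sqrt N. \tag{6}$$

Put $L=\Gamma/N$.

### B. Random branching process

For $c\in\mathbb R^N$ and $0\le t\le N$, let

$$H_t(c)=\{(w,y):\ |w_k-c_k|\le\tfrac12\ (k\le t),\ \ |w_k-c_k|\le1\ (k>t),\ \ \|y\|_\infty\le1\}.$$

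Fix a list of $M$ cuts defining $\tilde g$ on each box. Generate centres $c_t$ and cuts $G_t$ as follows.

**Step 1.** Choose $c_0$ uniformly in $(\frac12\mathbb Z\cap[-R,R])^N$. Let $G_0$ be the first cut of $H_0(c_0)$ that is active at $(c_0,0)$. For $t=1,\dots,N$, perform Steps 2 and 3.

**Step 2.** Choose an independent uniform sign $\varepsilon_t$ and set $c_t=c_{t-1}+\frac12\varepsilon_te_t$. Then $H_t(c_t)$ is one half of $H_{t-1}(c_{t-1})$.

**Step 3.** By monotonicity, the maximum of the cuts of $H_t(c_t)$ is at least $G_{t-1}$ on that box. By the minimax theorem, some convex combination of these cuts has the same property. Fix its weights as a function of $(t,c_{t-1},G_{t-1},\varepsilon_t)$, and draw $G_t$ with these weights.

The pairs $(c_t,G_t)$ form a finite Markov chain. Let $\mathcal F_t$ be its history up to time $t$. At time $t$, let $\mathbb E'$ denote expectation conditional on $\mathcal F_{t-1}$ and $\varepsilon_t$. Define $\alpha_t\in\mathbb R$ and $\xi_t\in\mathbb R^N$ by

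$$G_t(c_t,y)-q(c_t,y)=L(\alpha_t+\xi_t\cdot y).$$

Validity of the cut gives $\alpha_t+\|\xi_t\|_1\le0$, and Step 1 gives $\alpha_0\ge-N$. Moreover,

$$G_{t-1}(c_t,y)-q(c_t,y)=L(\alpha_{t-1}+\varepsilon_t\beta_t+\hat\xi_t\cdot y),\qquad \hat\xi_t=\xi_{t-1}-\frac{\varepsilon_tu_t}{2L},$$

where $\beta_t$ is determined by $G_{t-1}$. Applying Step 3 to all $y\in[-1,1]^N$, we get

$$\mathbb E'\alpha_t-\alpha_{t-1}-\varepsilon_t\beta_t\ \ge\ \kappa_t:=\|\mathbb E'\xi_t-\hat\xi_t\|_1.$$

Since $\mathbb E[\varepsilon_t\beta_t]=0$, the sequence $\mathbb E\alpha_t$ is nondecreasing in $[-N,0]$, and

$$\mathbb E\|\xi_t\|_1\le N,\qquad \sum_t\mathbb E\kappa_t\le N. \tag{7}$$

Individual coordinates of $\xi_t$ may be large, so we pass to $X_t=\tanh\xi_t$, taken coordinatewise. Define

$$V_t=\mathbb E'X_t-\tanh\hat\xi_t,\qquad V_t^*=\mathbb E[\tanh\hat\xi_t\mid\mathcal F_{t-1}]-X_{t-1}.$$

Let $\Psi(\xi)=\sum_j\log\cosh\xi_j$, so that $0\le\Psi(\xi)\le\|\xi\|_1$. Both functions $2\log\cosh\pm\tanh$ are convex. For any finitely valued random vector $\xi$, Jensen's inequality therefore gives

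$$\|\mathbb E\tanh\xi-\tanh\mathbb E\xi\|_1\le2\big(\mathbb E\Psi(\xi)-\Psi(\mathbb E\xi)\big).$$

Apply this conditionally to $\xi_t$ and to $\hat\xi_t$. Since $\Psi$ and $\tanh$ are $1$-Lipschitz in the $\ell_1$ norm,

$$\mathbb E\|V_t\|_1\le2\,\mathbb E[\Psi(\xi_t)-\Psi(\hat\xi_t)]+3\,\mathbb E\kappa_t,\qquad \mathbb E\|V_t^*\|_1\le2\,\mathbb E[\Psi(\hat\xi_t)-\Psi(\xi_{t-1})].$$

These bounds telescope, and (7) yields

$$\sum_t\big(\mathbb E\|V_t\|_1+\mathbb E\|V_t^*\|_1\big)\le5N. \tag{8}$$

For a dyadic interval $I$, put $Z_I=\sum_{s\in I}\varepsilon_su_s$. Let $\gamma=4\log(2NM)$. The following lemma is the only place where the number of cuts is used.

**Lemma 3.** Let $R$ be sufficiently large in terms of $N$. Let $I\subseteq\{1,\dots,t\}$ be a dyadic interval of length $m$, and let $v$ be a function of $(c_t,G_t)$ with $\|v\|_\infty\le2$. Then

$$|\mathbb E[v\cdot Z_I]|\le\sqrt{\min\{m,\gamma\}}\ \mathbb E\|U_Iv\|_2+2N^{-1/2}.$$

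**Proof.** We have $v\cdot Z_I=(U_Iv)\cdot(\varepsilon_s)_{s\in I}$, so the bound with $\sqrt m$ follows from the Cauchy–Schwarz inequality.

For large $R$, the event $\|c_t\|_\infty>R-1$ has probability at most $1/(2N^2)$. Condition on any other value of $c_t$. Each sign pattern $(\varepsilon_1,\dots,\varepsilon_t)$ corresponds to exactly one admissible $c_0$, so the signs remain independent and uniform.

Given $c_t$, the vector $v$ has at most $M$ possible values. By Hoeffding's inequality, the probability that one of them satisfies $|v\cdot Z_I|>\sqrt\gamma\,\|U_Iv\|_2$ is at most $2Me^{-\gamma/2}\le1/(2N^2)$. On the two exceptional events, use $|v\cdot Z_I|\le2N^{3/2}$. $\square$

### C. Error analysis

**Theorem 5.** For all $n,p\ge2$, the instance of Section IV-A has $\omega>0$ at $a=0$, and for every $M\ge1$ it satisfies

$$\Gamma_M\ge\frac{\sqrt K}{C_2\log^{3/2}(2K)}\;\omega,\qquad K=K(\mu,M).$$

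**Proof.** Call $(I,J)$ a *sibling pair* if $I$ and $J$ are the left and right halves of a dyadic interval. There are $N-1$ such pairs, and any indices $s<t$ satisfy $s\in I$, $t\in J$ for exactly one of them. Put

$$Y_J=\mathbb E[X_{\max J}-X_{\max I}\mid\mathcal F_{\max I}],\qquad Z=Z_{\{1,\dots,N\}}.$$

Expand $X_N=X_0+\sum_t(X_t-X_{t-1})$. Since $\varepsilon_s$ is independent of $\mathcal F_{s-1}$,

$$\mathbb E[X_N\cdot Z]=\Sigma+\sum_{(I,J)}\mathbb E[Y_J\cdot Z_I],\qquad \Sigma=\sum_t\mathbb E[(X_t-X_{t-1})\cdot\varepsilon_tu_t]. \tag{9}$$

We first estimate $\Sigma$. Let $h=1/(2L\sqrt N)$, which is at most $\frac12$ by (6). The $t$th term of $\Sigma$ equals

$$\mathbb E[V_t\cdot\varepsilon_tu_t]-\frac1{2\sqrt N}\sum_j\mathbb E\big[\tanh(\xi_{t-1,j}+h)-\tanh(\xi_{t-1,j}-h)\big].$$

By (7), the expected number of indices $j$ with $|\xi_{t-1,j}|\le2$ is at least $N/2$. Also $\tanh'\ge1/40$ on $[-\frac52,\frac52]$. Using $\|u_t\|_\infty=N^{-1/2}$ and (8), we obtain

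$$\Sigma\le5\sqrt N-\frac{N}{160L}. \tag{10}$$

Next, consider the $N/(2m)$ sibling pairs with $|I|=|J|=m$. Their intervals $J$ are disjoint, and

$$\mathbb E[X_t-X_{t-1}\mid\mathcal F_{t-1}]=\mathbb E[V_t\mid\mathcal F_{t-1}]+V_t^*.$$

Thus (8) gives $\sum\mathbb E\|Y_J\|_1\le5N$. Since $\|Y_J\|_\infty\le2$, we also have $\sum\mathbb E\|Y_J\|_2^2\le10N$. The Cauchy–Schwarz inequality then gives $\sum\mathbb E\|Y_J\|_2\le N\sqrt{5/m}$. By (5),

$$\sum_{|I|=m}\mathbb E\|U_IY_J\|_2\le12\sqrt{5N}+60\sqrt{N\ell(m)}\le87\sqrt{N\ell(m)}.$$

Similarly, $\|UX_N\|_2\le24\sqrt N$.

By the Markov property, $Y_J$ is a function of $(c_{\max I},G_{\max I})$. Lemma 3 therefore applies to each of the $N$ terms of (9) other than $\Sigma$. Together with (10), this gives

$$\frac{\sqrt N}{160L}\le7+87\sum_{m=1,2,4,\dots,N}\sqrt{\min\{m,\gamma\}\,\ell(m)}. \tag{11}$$

Suppose that $\gamma\le N$. For $m<\gamma$ we have $\ell(m)\le\ell(\gamma)(1+\log(\gamma/m))$, so these terms of the sum total $O(\sqrt{\gamma\,\ell(\gamma)})$. There are $O(\ell(\gamma))$ terms with $m\ge\gamma$, each at most $\sqrt{\gamma\,\ell(\gamma)}$. Hence

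$$L\ge\frac{\sqrt{N/\gamma}}{C_3\log^{3/2}(eN/\gamma)}. \tag{12}$$

Because $\mu/4<N\le\mu/2$, the numbers $1+N/\gamma$ and $K$ agree up to an absolute factor. Since $\Gamma/\omega\ge L/48$, the asserted bound holds for $\Gamma$.

If $\gamma>N$, then $K$ is bounded by an absolute constant and (6) suffices. Letting $\Gamma$ decrease to $\Gamma_M$ completes the proof. $\square$

For $p\ge n/2$ we have $\mu=n$, so Theorems 3 and 5 differ by a factor $O(\log^2(2K))$. In particular, for each fixed $T\ge25$, the least $M$ that guarantees $\Gamma_M\le T\omega$ on all such instances is $2^{\Theta(n)}$ as $n\to\infty$. By Theorem 4, new variables reduce this size to a polynomial.

## V. Examples

The following examples are computed analytically.

**Example 1 (the relaxation of [1] is not monotone).** Let $\Phi=x/9+1/x$ on $[1,9]$. On $[l,u]$, the underestimator of [1] is

$$\Phi^l(x)=\frac x9-\frac{x}{lu}+\frac2{\sqrt{lu}}.$$

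On $[1,9]$ it is identically $2/3$, the optimal value. On the half $[1,5]$, its minimum falls to $2/\sqrt5-4/9\approx0.45$.

**Example 2 (the loss occurs at a minimizer).** Start from the instance of Theorem 5 with $p\ge n/2$. Add $S=13\sum_{j=1}^n1/(1-x_j)$ and an affine function that cancels the gradient at zero. This takes $n+1$ further ratios. Since $\|Q\|\le12$, the origin becomes a local minimizer with positive definite Hessian.

The value of $\omega$ increases by at most $13n$. Rule (1) for $-S$ has error constant $13n$, so $\Gamma_M$ decreases by at most $13n$. As $n<4N$, inequality (12) shows that the order of the lower bound persists for large $K$.

**Example 3 (one fixed tree).** Consider a quadratic $q$ and only the boxes obtained from one cube by longest-edge bisection. On each cube, use the tangent plane at its centre, lowered by $\frac43\omega\rho^2$. On any other box, reuse the function of its last cube ancestor.

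The tangent plane of a cube exceeds that of a half-size subcube by at most $\omega\rho^2$ on the subcube. These functions are therefore monotone along the tree, and their error is at most $\frac73\omega\rho^2$. Thus the lower bounds depend on allowing boxes outside one fixed bisection tree, such as those that pruning produces.

Table I summarizes the results.

TABLE I. WORST-CASE LOSS AT A PRESCRIBED POINT, FOR $p\ge n/2$ AND $K=K(n,M)$

| Relaxation | New variables | New constraints | Loss |
|---|---|---|---|
| One cut, unrestricted | 0 | 0 | $1$ |
| One cut, monotone | 0 | 0 | $\Theta(\sqrt n)$ |
| $M$ cuts, monotone | 1 | $M$ | $\Omega(\sqrt K/\log^{3/2}(2K))$ and $O(\sqrt{K\log(2K)})$ |
| Theorem 4, monotone | $\le n$ | $\le6n^{3/2}$ | $\le9/2$ |

## References

[1] Y.H. Zhang, Z.L. Li, L.X. Liu, "A global optimization algorithm for solving generalized linear fractional programming", 2020.

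[2] O. Caprani, K. Madsen, "Mean value forms in interval analysis", *Computing*, vol. 25, pp. 147-154, 1980.

[3] J.K. Scott, M.D. Stuber, P.I. Barton, "Generalized McCormick relaxations", *Journal of Global Optimization*, vol. 51, pp. 569-606, 2011.

[4] M. Gavriliu, *Towards More Efficient Interval Analysis: Corner Forms and a Remainder Interval Newton Method*, Ph.D. thesis, California Institute of Technology, 2005.

[5] J. Ninin, F. Messine, P. Hansen, "A reliable affine relaxation method for global optimization", *4OR*, vol. 13, pp. 247-277, 2015.

[6] H. Cao, Y. Song, K.A. Khan, "Convergence of subtangent-based relaxations of nonlinear programs", *Processes*, vol. 7, article 221, 2019.

[7] A. Bompadre, A. Mitsos, "Convergence rate of McCormick relaxations", *Journal of Global Optimization*, vol. 52, pp. 1-28, 2012.

[8] A. Wechsung, S.D. Schaber, P.I. Barton, "The cluster problem revisited", *Journal of Global Optimization*, vol. 58, pp. 429-438, 2014.

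[9] N. Boland, S.S. Dey, T. Kalinowski, M. Molinaro, F. Rigterink, "Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions", *Mathematical Programming*, vol. 162, pp. 523-535, 2017.

[10] A. Ben-Tal, A. Nemirovski, "On polyhedral approximations of the second-order cone", *Mathematics of Operations Research*, vol. 26, pp. 193-205, 2001.

[11] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li, M. Sellke, "Chasing nested convex bodies nearly optimally", in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[12] G. Pisier, "Grothendieck's theorem, past and present", *Bulletin of the American Mathematical Society*, vol. 49, pp. 237-323, 2012.

[13] C.S. Adjiman, S. Dallwig, C.A. Floudas, A. Neumaier, "A global optimization method, αBB, for general twice-differentiable constrained NLPs. I. Theoretical advances", *Computers and Chemical Engineering*, vol. 22, pp. 1137-1158, 1998.

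[14] R. Tibshirani, "Regression shrinkage and selection via the lasso", *Journal of the Royal Statistical Society, Series B*, vol. 58, pp. 267-288, 1996.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
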